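# Optimal capacity over visible Lagrangians in polynomial associative memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Krotov–Hopfield memory is specified by a visible and a hidden Lagrangian. We ask how much capacity can be gained by choosing the visible one. We fix the hidden Lagrangian $x^k/k$ with $k$ even, eliminate the hidden neurons adiabatically, and store $\alpha N^{k-1}$ patterns with i.i.d. bounded centered entries. Retrieval means that an extensive free-energy barrier surrounds a deterministic region of overlaps. We prove a scalar variational formula for the supremum of the retrieving loads, taken over all temperatures and all pattern-independent visible layers of bounded radius. The upper bound needs no separability, convexity or replica ansatz, and it is approached by support functions of permutahedra. For binary patterns the formula evaluates numerically to $0.13822$ at $k=2$ and $0.0153$ at $k=4$. These values exceed the replica-symmetric capacities of sign neurons by about $0.2\%$ and $16\%$.

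## I. Introduction

The capacity of the Hopfield network [1] is about $0.138$ patterns per neuron [2], and interactions of order $k$ raise the number of patterns to order $N^{k-1}$ [3]. Both networks belong to the two-layer architecture of Krotov and Hopfield [4], which Ota and Taki call the class $\mathcal H$ [5]. They identify its scale-free visible Lagrangians with convex bodies. They compute the replica-symmetric (RS) capacities of the cube (Model A) and the ball (Model C), and propose treating Lagrangians as design variables. This raises an extremal question: what is the largest capacity that any visible Lagrangian can reach?

Earlier work treats particular neurons. For sign neurons at $k=2$, replica symmetry breaking moves the predicted capacity from $0.13791$ to $0.13819$ [6], values also obtained by random duality [7]. Rigorous lower bounds go back to Newman [8], and the equilibrium free energy was recently determined [9]. Replica calculations give about $0.14$ for sigmoidal neurons [10]. Nonmonotone neurons can do better [11], but they do not come from a convex Lagrangian. These results do not bound a general convex body, whose activation may couple all neurons and need have no symmetry.

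We answer the question for every even $k$ and every bounded pattern law, in the setting fixed in Sec. II. Sec. III states the optimal load $\alpha_*$. Sec. IV proves that no visible layer of bounded radius has a retrieval well above $\alpha_*$, and Appendix B constructs polytopes that have one arbitrarily close to it.

The upper bound cannot proceed by improving a state, because nothing is known about which nearby states are allowed. We keep the state fixed and change the patterns. Above $\alpha_*$ we construct finitely many resamplings of the patterns that preserve their law exactly, such that any state correlated with the first pattern has its energy lowered by one of them. The visible Lagrangian cancels from this comparison. Since the free energy is self-averaging, no well can exist.

Several ingredients are borrowed. Monotone projections of score functions appear in optimal convex M-estimation [12]. For $k>2$ the formula has the form of the Bayes-optimal spinodal in tensor estimation [13]. Our cavity fields are a block version of the self-avoiding iteration of [14]. The construction matches a Gaussian comparison bound with a convergent iteration of Bolthausen's type [15], as in [16], and separates condensed patterns from the rest as in [9].

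## II. Preliminaries

### A. Visible layers

Fix an even $k\ge2$, a load $\alpha>0$, and a compactly supported law $\nu$ with mean zero and variance one. The $P=\lfloor\alpha N^{k-1}\rfloor$ patterns $\xi^\mu$ are the rows of a matrix $\Xi$ with i.i.d. entries of law $\nu$. Put
$$r=2k-2,\qquad \gamma=\sqrt{(2k-3)!!\,\alpha}.$$
We write $|\cdot|$ and $|\cdot|_r$ for the Euclidean and $\ell_r$ norms. On $\mathbb R^N$ we also use $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$. "With high probability" (w.h.p.) refers to $N\to\infty$.

After adiabatic elimination of the hidden neurons, the energy of a visible activation $g$ is
$$E(g)=V(g)-\frac Nk\sum_{\mu}m_\mu(g)^k,\qquad m_\mu(g)=\langle\xi^\mu,g\rangle, \tag{1}$$
where $V$ is the Legendre transform of the visible Lagrangian.

We allow more general $V$. A *visible layer of radius $R$* consists, for each $N$, of a Borel function $V$ that is bounded below and infinite outside $\|g\|\le R$, together with a probability measure $\pi$ on $\{V<\infty\}$. Neither may depend on the patterns. This covers Models A and C and every convex Lagrangian with $\|g\|\le R$. For the support function of a polytope we follow [5]: the states are the vertices, on which $V=0$ and $\pi$ is uniform.

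We use standard concentration and comparison inequalities freely [17]. Chevet's inequality, symmetrization and contraction bound the mean $\ell_2\to\ell_r$ norm of $\Xi$ by $C(\sqrt N+P^{1/r})\le C'\sqrt N$. By Talagrand's concentration inequality,
$$\sup_{\|g\|\le1}|m(g)|_r\le C\quad\text{w.h.p.}, \tag{2}$$
and the supremum has bounded moments of every order.

### B. Retrieval wells

For a Borel set $\mathcal D\subset\mathbb R^P$ of hidden states, define
$$f(\mathcal D)=-\frac1{\beta N}\log\int_{m(g)\in\mathcal D}e^{-\beta E(g)}\,\pi(dg).$$
At $\beta=\infty$, let $f(\mathcal D)$ be the infimum of $E/N$ over the same set. Let $\mathcal D^\varepsilon$ be the $\varepsilon$-neighborhood of $\mathcal D$ in $\ell_r$.

A *retrieval well* is a sequence of deterministic sets $\mathcal D\subset\{m_1\ge\varepsilon\}$, with $\varepsilon>0$ fixed, such that w.h.p.
$$f(\mathcal D)\le f(\mathbb R^P)+1/\varepsilon,\qquad f(\mathcal D^\varepsilon\setminus\mathcal D)\ge f(\mathcal D)+\varepsilon. \tag{3}$$
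The first condition only keeps the free-energy density within a finite distance of equilibrium, so metastable wells count. The choice $\mathcal D=\{m_1\ge m_0\}$ gives the usual barrier in the retrieval overlap. Mixture states are also allowed.

## III. Optimal capacity

Let $\xi\sim\nu$ and $z\sim\mathcal N(0,1)$ be independent, and put $y=\xi+\sigma z$. Define
$$\gamma_*=\sup_{\sigma>0}\ \sup_u\Big\{\sigma\,\big(\mathbb E[\xi u(y)]\big)^{k-1}-\mathbf 1_{k=2}\,\mathbb E[z\,u(y)]\Big\},\qquad \alpha_*=\frac{\gamma_*^2}{(2k-3)!!}, \tag{4}$$
where $u$ ranges over nondecreasing functions with $\mathbb Eu(y)^2\le1$. We check below that $0<\alpha_*<\infty$.

**Theorem 1.** *Let $\alpha>\alpha_*$ and $R,\varepsilon>0$. There is $c>0$ with the following property. For every visible layer of radius $R$, every $\beta\in(0,\infty]$, and all deterministic Borel sets $\mathcal D\subset\{m_1\ge\varepsilon\}$, w.h.p.*
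$$f(\mathcal D)\le f(\mathbb R^P)+1/\varepsilon\quad\Longrightarrow\quad f(\mathcal D^\varepsilon)\le f(\mathcal D)-c.$$
*In particular, there is no retrieval well.*

**Theorem 2.** *For every $\alpha<\alpha_*$ sufficiently close to $\alpha_*$, there are deterministic vectors $\bar g\in\mathbb R^N$ with $\|\bar g\|=1$ such that the Lagrangian*
$$L(v)=\max\{v\cdot g:\ g\text{ is a coordinate permutation of }\bar g\}$$
*has a retrieval well at zero temperature and at all sufficiently low temperatures.*

Thus $\alpha_*$ is the supremum of the retrieving loads over all visible layers. The supremum is unchanged if one restricts to the convex-body family of [5].

**The case $k=2$.** The inner supremum in (4) is the norm of the $L^2$ projection of
$$t(y)=\mathbb E[\sigma\xi-z\mid y]=\big((1+\sigma^2)\,\mathbb E[\xi\mid y]-y\big)/\sigma$$
onto the nondecreasing functions.

This projection is nonzero. Otherwise $\mathbb E[t\mathbf 1_{y>c}]\le0$ for all $c$. These quantities integrate over $c$ to $\mathbb E[ty]=0$, so $t$ would vanish, whereas $t$ is unbounded.

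For finiteness, the inner supremum is at most $\sigma$, because $\mathbb E[zu]\ge0$. For $\sigma\ge1$ and any $u$, monotone or not, we also have
$$|\mathbb E[(\sigma\xi-z)u(y)]|\le C\sigma^{-1}(\mathbb Eu(y)^2)^{1/2}. \tag{5}$$
To see this, put $\bar u(x)=\mathbb Eu(x+\sigma z)$. The expectation equals $\sigma\mathbb E[\xi\bar u(\xi)-\bar u'(\xi)]$, which vanishes for affine $\bar u$. Differentiating the Gaussian kernel twice and applying Cauchy–Schwarz gives $|\bar u''|\le C\sigma^{-2}(\mathbb Eu^2)^{1/2}$ on the convex hull of the support of $\nu$.

For binary patterns $\mathbb E[\xi\mid y]=\tanh(y/\sigma^2)$, so $t$ is odd and is concave on $y\ge0$. Its projection equals $t$ on $[-y_0,y_0]$ and is constant on either side, where $t(y_0)=\mathbb E[t\mid y>y_0]$. Hence
$$\alpha_*=\max_\sigma\big\{\mathbb E[t^2\mathbf 1_{|y|<y_0}]+t(y_0)^2\,\mathbb P(|y|>y_0)\big\}.$$
Numerically the maximum is at $\sigma\approx0.469$ and $y_0\approx0.039$. The best response is therefore a slightly softened sign function.

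**The case $k>2$.** The posterior mean $\mathbb E[\xi\mid y]$ is increasing, so it is optimal after normalization. With $q=\mathbb E\big[\mathbb E[\xi\mid y]^2\big]$, this gives
$$\gamma_*^2=\max_\sigma\sigma^2q^{k-1}.$$
As a function of $s=\sigma^{-2}$, $q$ satisfies $q(0)=0$ and $q'=\mathbb E\operatorname{Var}(\xi\mid y)^2$ [18]. Thus $q\le\min(1,Cs)$, and the maximum is positive, finite and attained.

| $k$ | Model A, RS [5, 6] | $\alpha_*$ |
|---|---|---|
| 2 | 0.13791 | 0.13822 |
| 4 | 0.0132 | 0.0153 |

*Table I. Binary patterns. The last column is a numerical evaluation of (4), and no proof depends on it.*

Two checks connect (4) to [5]. Inserting $u=\operatorname{sgn}$ for binary patterns returns the RS capacity of Model A. Formally inserting a Gaussian $\nu$ returns that of Model C, including its zero at $k=2$.

## IV. Absence of retrieval above the optimal load

### A. Cavity fields and moves

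The four lemmas of this subsection are proved in Appendix A. Write $X$ for $\Xi$ without its first row, and $\omega=(\xi,z)$.

**Cavity fields.** Split the columns into $M^2$ blocks $B$ and the rows of $X$ into $M$ blocks $A$, of nearly equal sizes. Take finitely many bounded Lipschitz functions $u_t(\omega)$ with $\mathbb Eu_t^2=1$. For $k=2$ let $\phi(x)=x$. For $k>2$ let $\phi$ be bounded and Lipschitz with $\mathbb E\phi(z)^2=1$.

For a set $S$ of blocks, define vectors that vanish on the blocks in $S$ and elsewhere satisfy
$$w^S_{0,i}=\xi^1_i,\qquad b^S_{t,\mu}=P^{-1/2}\phi\big(\xi^\mu\cdot w_t^{S\cup\{A\}}/\sqrt N\big)\quad(\mu\in A),$$
$$z^S_{t,i}=(X^\top b_t^{S\cup\{B\}})_i\quad(i\in B),\qquad w^S_{t+1,i}=u_{t+1}(\xi^1_i,z^S_{t,i}).$$
By induction, these vectors do not depend on the rows or columns in $S$. We omit $S$ when it is empty and omit braces around a single block.

The sign $\approx$ means that the difference is w.h.p. bounded by a number that tends to zero as $M\to\infty$, with all other data fixed.

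**Lemma 1.**
*(a) We have $\|w_t\|\approx|b_t|\approx1$. For every block $Q$, $\|w_t-w_t^Q\|\approx0$ and $|b_t-b_t^Q|\approx0$, and w.h.p. $|b_t^Q|_\infty\le C\sqrt{\log N/P}$.*

*(b) In Wasserstein distance $W_2$, the empirical law of $(\xi_i^1,(z_{t,i})_t)$ is $\approx$ the law of $\xi$ and an independent centered Gaussian vector with covariance $(b_s\cdot b_t)$.*

*(c) If $k=2$, then $b_s\cdot b_t\approx\langle w_s,w_t\rangle$ and $\|X^\top b_t-z_t-\gamma w_t\|\approx0$.*

For a state $g$, put
$$v=(m_\mu^{k-1})_{\mu\ge2},\qquad a_t=\langle w_t,g\rangle,\qquad p_t=v\cdot b_t.$$

**Lemma 2.** *Let $k>2$ and $\eta>0$. There is a choice of $\phi$ such that, for large $M$, w.h.p. $p_t\ge\gamma a_t^{k-1}-\eta$ for all $g$ with $\|g\|\le R$ and $a_t\ge0$.*

**Moves.** A *kernel* is a nonnegative, symmetric, compactly supported Lipschitz function $\kappa(\omega,\omega')$. With $\omega'$ an independent copy of $\omega$, put
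$$D_\kappa F(\omega)=\mathbb E_{\omega'}\big[\kappa(\omega,\omega')(F(\omega')-F(\omega))\big].$$
The next lemma realizes jumps of $\omega$ inside the pattern matrix without disturbing other directions.

**Lemma 3.** *For each kernel there is $\lambda>0$ with the following property. Let $(\xi_i,x_i)$ be at most $CN$ independent vectors of law $\nu^{\otimes(1+n)}$, where $n\ge N/C$. Let $b$ be a fixed unit vector with $|b|_\infty\le C\sqrt{\log N/n}$, and put $\omega_i=(\xi_i,z_i)$ with $z_i=b\cdot x_i$. Using fresh randomness, one can construct an array $(\xi_i^+,x_i^+)$ with exactly the original law, and points $\omega_i'=(\xi_i',z_i')$, such that:*

*(a) Given the old array, the $\omega_i'$ are independent. Each is obtained from $\omega_i$ by a jump with density $\lambda\kappa(\omega_i,\cdot)$ relative to the law of $\omega$, and equals $\omega_i$ with the remaining probability.*

*(b) For any $v$ with $|v|\le C$, which may depend on the old array but not on the fresh randomness,*
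$$\frac1N\sum_i\Big[(\xi_i^+-\xi_i')^2+\big(v\cdot(x_i^+-x_i)-(v\cdot b)(z_i'-z_i)\big)^2\Big]\to0\quad\text{in probability.}$$

**Monotone responses.** Let $\chi_\sigma(\omega)=\sigma\xi-z$ for $k=2$, and $\chi_\sigma(\omega)=\xi$ for $k>2$.

**Lemma 4.** *For compact $J\subset(0,\infty)$ and $\eta>0$, there is a finite list of triples $(\rho,u,\kappa)$, with $\rho\ge0$, $u(\omega)$ bounded Lipschitz, $\mathbb Eu^2=1$, and $\kappa$ a kernel. For each $\sigma\in J$, one of them satisfies*
$$\|\chi_\sigma-\rho u-D_\kappa y\|_{L^2}<\eta,$$
*together with $\rho<\gamma_*+\eta$ if $k=2$, and $\sigma\rho^{k-1}<\gamma_*+\eta$ if $k>2$.*

### B. A move for every state

**Proposition.** *Let $\alpha>\alpha_*$ and $R,\varepsilon>0$. There are $c>0$ and a bounded number of random matrices $\Xi^j$, coupled to $\Xi$ and each with its law, with the following property. Let $g$ be chosen using $\Xi$ and independent randomness. W.h.p., if $\|g\|\le R$ and $m_1(g)\ge\varepsilon$, then for some $j$*
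$$|m^j(g)-m(g)|_r<\varepsilon/2,\qquad \frac1k\sum_\mu m_\mu^j(g)^k\ge\frac1k\sum_\mu m_\mu(g)^k+2c. \tag{6}$$

*Proof.* Put $\sigma_t=p_t/m_1^{k-1}$. By (2), $|v|$ and $m_1$ are bounded. Hence $\sigma_t$ lies in a fixed compact $J\subset(0,\infty)$ whenever $p_t\ge\gamma\varepsilon^{k-1}/2$.

Choose $\eta$ small, then $\phi$ and the list of Lemma 4, and finally $M$ large. We take the $u_t$ from the list, depending on $g$, for a bounded number of steps. Only finitely many sequences occur, so Lemmas 1 and 2 hold for all of them at once.

Initially $a_0=m_1\ge\varepsilon$. Suppose that $a_t\ge\varepsilon$. We call the increase of $\frac1k\sum_\mu m_\mu^k$ the *gain*, and distinguish three cases.

**Case 1: $p_t<\gamma a_t^{k-1}/2$.** By Lemma 2 this requires $k=2$. Apply Lemma 3 to the rows of a block $A$, with a dummy coordinate $\xi_i$. Use the direction $w_t^A/|w_t^A|$, which is independent of those rows, and the test vector $g/\sqrt N$.

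Take a kernel $0\le\kappa\le1$ that equals one on a large box. Then $D_\kappa z$ is close to $-z$ in $L^2$, and $\mathbb E[\kappa\,(z-z')^2]$ is close to $2$. A jump of size $d_\mu$ changes $m_\mu$ by $a_td_\mu/\sqrt N$, up to the errors in Lemmas 1 and 3. The gain is $\sum_{\mu\in A}[m_\mu\Delta m_\mu+\frac12(\Delta m_\mu)^2]$.

By the law of large numbers, the gains of these $M$ separate moves add up to
$$\lambda(-\gamma a_tp_t+\gamma^2a_t^2)\ge\lambda\gamma^2\varepsilon^2/2,$$
up to an error that is an arbitrarily small multiple of $\lambda$. Some block therefore gains a positive constant. Its displacement is $O(M^{-1/2})$, so (6) holds.

In the remaining cases $\sigma_t\in J$. Take the corresponding triple from Lemma 4 and set $u_{t+1}=u$. Functions of $\omega$ are now evaluated coordinatewise at $(\xi^1,z_t)$.

**Case 2: $\langle D_\kappa y,g\rangle\ge\eta$.** Apply Lemma 3 to the columns of a block $B$, with direction $b_t^B/|b_t^B|$. By convexity, the gain is at least
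$$\frac1N\sum_{i\in B}g_i\big[m_1^{k-1}(\xi_i^+-\xi_i)+v\cdot(x_i^+-x_i)\big].$$
Lemma 3(b) replaces these increments by the jumps of $\omega_i$. The resulting sum has conditional variance $O(1/N)$, so it concentrates at its conditional mean.

Discard the blocks with $\|g\mathbf 1_B\|^2>1/M$. They cover a fraction at most about $R^2/M$ of the sites. By Lemma 1(a), the lower bounds for the other blocks add up to
$$\approx\lambda m_1^{k-1}\langle D_\kappa y,g\rangle\ge\lambda\varepsilon^{k-1}\eta.$$
One of these blocks gains a positive constant. Applying (2) to $g\mathbf 1_B$ for both matrices bounds its displacement by $CM^{-1/2}$. Thus (6) holds.

**Case 3: $\langle D_\kappa y,g\rangle<\eta$.** Lemmas 1(b) and 4 give
$$\langle\chi_{\sigma_t},g\rangle\le\rho\,a_{t+1}+(2R+1)\eta.$$
For $k=2$, the left side is $p_t-\langle z_t,g\rangle\approx\gamma a_t$, by Lemma 1(c). For $k>2$, it equals $m_1$, and so
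$$a_{t+1}^{k-1}\ge\Big(1-\frac{(2R+1)\eta}{\varepsilon}\Big)^{k-1}\frac{p_t}{\gamma_*+\eta},\qquad p_t\ge\gamma a_t^{k-1}-\eta.$$
Since $\gamma>\gamma_*$, either estimate gives $a_{t+1}\ge(1+c_1)a_t$ for small $\eta$. Here $c_1>0$ depends only on $k$ and $\gamma/\gamma_*$.

But $a_t\le2R$, so Case 3 can occur only boundedly often. The procedure therefore ends in Case 1 or Case 2. Let the $\Xi^j$ be all the moves that can arise, over all sequences and blocks. On the negligible event that a direction fails the hypothesis of Lemma 3, let that move do nothing. ∎

### C. From moves to free energies

*Proof of Theorem 1.* By (2), we may assume that $\mathcal D$ meets a fixed $\ell_r$ ball. Let $F(\Xi)$ be the unrestricted free-energy density of
$$E(g)+N\Lambda\operatorname{dist}_r(m(g),\mathcal D^{\varepsilon/2})^r,\qquad \Lambda(\varepsilon/2)^r=1/\varepsilon.$$
Then
$$\min\{f(\mathcal D^\varepsilon),\,f(\mathbb R^P)+1/\varepsilon\}-o(1)\le F\le f(\mathcal D^{\varepsilon/2}). \tag{7}$$

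First we show that $F$ concentrates. Resampling $\xi_i^\mu$ changes $m_\mu$ by at most $h_i=C|g_i|/N$. Let $x$ be the difference between $m(g)$ and a nearest point of the closure of $\mathcal D^{\varepsilon/2}$. The penalized energy density increases by at most
$$C\big[(|m_\mu|^{k-1}+|x_\mu|^{r-1})h_i+h_i^r\big].$$
The squares of these bounds sum to at most $C(1+|m|_r)^C/N$. Use Jensen's inequality under the Gibbs measure, or a near-minimizer when $\beta=\infty$. The one-sided Efron–Stein inequality then gives $\operatorname{Var}F=O(1/N)$. Hence $F(\Xi^j)-F(\Xi)\to0$ in probability for each $j$.

Now suppose that $f(\mathcal D)<\infty$, and draw $g$ from the Gibbs measure restricted to $m(g)\in\mathcal D$. By the Proposition and Markov's inequality, w.h.p. some single move satisfies (6) on a fixed positive fraction of this measure. At $\beta=\infty$, take a near-minimizer instead. The moves leave $V(g)$ and $\pi$ unchanged, so
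$$\min_jF(\Xi^j)\le f(\mathcal D)-2c+o(1).$$
The same bound therefore holds for $F(\Xi)$. If $f(\mathcal D)\le f(\mathbb R^P)+1/\varepsilon$, then (7) forces $f(\mathcal D^\varepsilon)\le f(\mathcal D)-c$. ∎

## V. Discussion

For bounded i.i.d. patterns and visible layers of bounded radius, optimizing the visible Lagrangian reduces to choosing one monotone scalar function. At $k=2$ with binary patterns there is almost nothing to gain: the optimum is about $3\times10^{-5}$ above the prediction of [6] for sign neurons. At $k>2$ the reaction term in (4) disappears, and the best response is the posterior mean.

The results have three limitations. They concern extensive barriers around deterministic regions, so they do not exclude glassy traps at disorder-dependent locations. They assume independent, bounded pattern entries. Finally, the polytope of Theorem 2 depends on the load, and we do not decide what happens at $\alpha=\alpha_*$. A natural next problem is the joint choice of a convex body and a pattern ensemble with dependent coordinates.

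## Appendix A: Details on the upper bound

**Proof of Lemma 1.** Let $w$ be independent of the rows in $A$, and let $b$ be independent of the columns in $B$, both with bounded norm. Chebyshev's inequality gives, in probability,
$$\frac{|(Xw)_A|^2}{NP}=\frac{\|w\|^2}M+o(1),\qquad \|(X^\top b)\mathbf 1_B\|^2=\frac{|b|^2}{M^2}+o(1). \tag{A1}$$

We claim that adding a block $Q$ to any $S$ changes $w_t^S$, $b_t^S$ and $z_t^S$ in squared norm by $O(M^{-1})$ if $Q$ is a row block, and by $O(M^{-2})$ if it is a column block. This holds for $w_0$. At each step, (A1) and the Lipschitz property bound the new squared difference by a constant times the block average of the previous ones, plus the contribution of $Q$ itself. The claim follows by induction, with constants independent of $M$ and $S$.

The entries of $w_t^S$ are bounded, so Hoeffding's inequality gives the bound on $|b_t^Q|_\infty$. Within a row block or a column block, the fields are conditionally i.i.d. sums with vanishing coefficients and bounded fourth moments. The central limit theorem and the law of large numbers apply block by block. Together with the claim, they give the rest of (a), part (b), and the first part of (c), by induction on $t$.

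For the second part of (c), drop the index $t$ and put $d=w^A-w^{\{A,B\}}$. This vector is independent of the rows in $A$, equals $w^A$ on $B$, and has norm $O(1/M)$. On $B$,
$$X^\top b-z=\frac1{\sqrt{NP}}\sum_AX_{AB}^\top\big(X_{AB}d_B+X_{AB^c}d_{B^c}\big).$$
Applying (A1) twice bounds the contribution of each second term by $O(M^{-5/2})$. The operator-norm bound $\|X_{AB}^\top X_{AB}-|A|I\|_{\rm op}\le C\sqrt{|A||B|}$ replaces each first term by $|A|w_B^A/\sqrt{NP}$, with the same error.

Summing over $A$, and then summing squares over $B$, gives total error $O(M^{-1/2})$. The main term is $\gamma$ times the average of the $w^A$, which is $\approx\gamma w$. ∎

**Proof of Lemma 2.** Put $Y_\mu=\sqrt N\,m_\mu(g)$, and $Z_\mu=\xi^\mu\cdot w_t^A/\sqrt N$ for $\mu\in A$. Then
$$p_t=(\sqrt\alpha+o(1))\,P^{-1}\sum_{\mu\ge2}Y_\mu^{k-1}\phi(Z_\mu).$$
By (2), the average of $Y_\mu^{2k-2}$ is bounded. Clipping $Y_\mu$ at a large constant therefore has a uniformly small effect. The clipped average is Lipschitz in $g$, again by (2). Hoeffding's bound $e^{-cP}$ on each row block beats a net of size $e^{CN}$. So each block average converges to $\mathbb E[Y^{k-1}\phi(Z)]$, uniformly in $g$.

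Choose $\phi$ close in Gaussian $L^2$ to $z^{k-1}/\sqrt{(2k-3)!!}$. Write $Y=aZ+Y'$, where $Y'$ is uncorrelated with $Z$ and $a\approx a_t$. The coefficients of $Z$ are $O(N^{-1/2})$, so all joint cumulants of order at least three that involve $Z$ tend to zero uniformly. We may thus compute moments with $Z$ Gaussian and independent of $Y'$.

In the expansion of $\mathbb E[(aZ+Y')^{k-1}Z^{k-1}]$, the terms with odd powers of $Y'$ vanish, and the others are nonnegative for $a\ge0$. The term without $Y'$ is $\approx(2k-3)!!\,a_t^{k-1}$. ∎

**Proof of Lemma 3.** We update each $(\xi,x)$ independently by a Metropolis–Hastings step. Let $D$ bound $|z-z'|$ on the support of $\kappa$, and let $\varphi$ be the standard Gaussian density.

Draw $\tilde\xi\sim\nu$, and draw $d$ uniformly from $[-D,D]$. For each coordinate $\mu$, draw $\zeta_\mu\sim\nu$ and replace $x_\mu$ by it with probability $(db_\mu(\zeta_\mu-x_\mu))_+$. Call the result $\tilde x$. The total replacement probabilities $\ell_\mu^d$ satisfy $\ell_\mu^d-\ell_\mu^{-d}=-db_\mu x_\mu$.

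The reverse proposal uses $-d$. The replaced coordinates cancel from the Hastings ratio, which is
$$\mathsf h=\prod_{\mu:\,\tilde x_\mu=x_\mu}\frac{1-\ell_\mu^{-d}}{1-\ell_\mu^{d}}.$$
By Taylor expansion, the $\mu$th term of $\log\mathsf h+dz$ has conditional mean $-\frac12(db_\mu x_\mu)^2+O(|b_\mu|^3)$ and second moment $O(|b_\mu|^3)$. Hence $\mathsf h-\varphi(z+d)/\varphi(z)\to0$ in probability.

Next,
$$\mathbb E[\tilde x_\mu-x_\mu\mid x,d]=db_\mu h_\pm(x_\mu),\qquad h_\pm(x)=\mathbb E(\xi-x)_\pm^2, \tag{A2}$$
where the sign is that of $db_\mu$. We have $\mathbb Eh_\pm(\xi)=1$, and the conditional variance is $O(|b_\mu|)$. In particular, $b\cdot\tilde x-z-d\to0$ in probability.

Put
$$a=2D\lambda\,\varphi(z+d)\,\kappa\big((\xi,z),(\tilde\xi,z+d)\big),$$
with $\lambda$ small enough that $a\le1$. Let $\tilde a$ be the same quantity for the reverse proposal. Accept the proposal with probability $\min(a,\mathsf h\tilde a)$. This preserves $\nu^{\otimes(1+n)}$ exactly.

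Using the same uniform random variable, set $\omega'=(\tilde\xi,z+d)$ with probability $a$, and $\omega'=\omega$ otherwise. This gives (a). By symmetry of $\kappa$, $\mathsf h\tilde a-a\to0$ in probability. The two decisions therefore differ for only $o(N)$ indices, each of which contributes $O(1)$ to the sum in (b).

It remains to compare $v\cdot(\tilde x_i-x_i)$ with $d_i\,v\cdot b$. The conditional variance is $O(|b|_\infty)$. By (A2), the conditional bias is $d_i\sum_\mu v_\mu b_\mu(h_\pm(x_{i\mu})-1)$. For either sign of $d_i$, the matrix with entries $h_\pm(x_{i\mu})-1$ has independent bounded centered entries, so its operator norm is $O(\sqrt n)$ w.h.p. The squared biases, summed and divided by $N$, are thus $O(n|b|_\infty^2/N)=o(1)$, uniformly in $v$. ∎

**Proof of Lemma 4.** Fix $\sigma$. Let $\mathcal M$ be the closed convex cone of nondecreasing functions of $y$ in $L^2$. Let $\mathcal C$ be the convex cone of all $D_\kappa y$. For any $F\in L^2$,
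$$\mathbb E[F\,D_\kappa y]=-\tfrac12\,\mathbb E[\kappa\,(F-F')(y-y')].$$
If $F$ lies in the polar cone of $\mathcal C$, it follows that $(F-F')(y-y')\ge0$ almost surely. For every $c$, the essential supremum of $F$ on $\{y<c\}$ is then at most its essential infimum on $\{y>c\}$. Since $y$ has no atoms, $F\in\mathcal M$.

By the bipolar theorem, the polar of $\mathcal M$ lies in the closure of $\mathcal C$. Moreau's decomposition therefore writes $\chi_\sigma$ as its projection onto $\mathcal M$ plus an element of that closure. By (4), the norm $\rho$ of the projection satisfies $\rho\le\gamma_*$ for $k=2$, and $\sigma\rho^{k-1}\le\gamma_*$ for $k>2$.

Approximate the two summands by $\rho u$ and $D_\kappa y$. The strict inequalities of the lemma persist near $\sigma$, and compactness of $J$ gives a finite list. ∎

## Appendix B: Details on the optimal polytopes

### 1. Construction

We prove Theorem 2. Put $\Delta=\gamma_*-\gamma>0$. Below we choose $\sigma$ and a bounded, nondecreasing, Lipschitz $u$ with $\mathbb Eu(y)^2=1$. For a random variable $W$, define
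$$\psi(W)=\max\{\mathbb E[WU]:\ U\text{ has the law of }u(y)\},$$
where the maximum is over couplings.

This functional is 1-Lipschitz in $W_2$. For $W$ independent of $(\xi,z)$, the function $(a,b)\mapsto\psi(W+a\xi+bz)$ is convex. When $b>0$, the optimal $U$ is unique and is a nondecreasing function of the argument. The function is then differentiable, with gradient $(\mathbb E\xi U,\mathbb EzU)$.

Given an accuracy $\eta$, choose $\bar g$ with $\|\bar g\|=1$, with bounded entries taking boundedly many values, and with empirical law within $\eta$ of that of $u(y)$ in $W_2$. The polytope has $e^{O(N)}$ vertices. If $x$ has i.i.d. entries distributed as $W$, then
$$\mathbb EL(x)/N\le\psi(W)+\eta\|W\|_{L^2}. \tag{B1}$$
Any vector whose empirical law is close to that of $u(y)$ is close to a vertex. We choose $\eta$ after all barrier heights have been fixed.

Finally, let $z,z'$ be jointly Gaussian, each standard, and independent of $\xi$. Hermite expansion and $1-s^n\le n(1-s)$ give
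$$\mathbb E\big(u(\xi+\sigma z)-u(\xi+\sigma z')\big)^2\le\sigma^2\,\mathbb E[u'(y)^2]\ \mathbb E(z-z')^2. \tag{B2}$$

### 2. The case $k=2$

**Choice of the response.** Start with a pair $(\sigma_1,u_1)$ whose value in (4) exceeds $\gamma$. By truncation, we may take $u_1$ bounded and normalized. For $0<s\le1$, put
$$\sigma=\sigma_1\sqrt s,\qquad u_s(x)=\mathbb Eu_1\big(x+\sigma_1\sqrt{1-s}\,z\big).$$
Hermite expansion gives $S(s):=\mathbb Eu_s(\xi+\sigma z)^2=\sum_nc_ns^n$, with $c_n\ge0$ and $c_0>0$. It also gives $\sigma^2\mathbb Eu_s'^2=sS'(s)$. After normalizing $u_s$, the value in (4) is multiplied by $\sqrt{s/S(s)}$.

The function $sS'-S$ is either a negative constant or strictly increasing. It is therefore negative to the left of a maximizer of $s/S(s)$. Taking $s$ slightly to the left of that maximizer yields a smooth normalized $u$ with
$$\mathbb E[(\sigma\xi-z)u]>\gamma,\qquad \sigma^2\mathbb Eu'^2<1. \tag{B3}$$

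**The angular profile.** Put $\Phi(\theta)=\psi(\xi\cos\theta+z\sin\theta)+\gamma\sin\theta$. Then
$$\Phi'(\theta)=\cos\theta\,\big(\gamma-\mathbb E[(\xi\tan\theta-z)U]\big)\ge\cos\theta\,\big(\gamma-\min(\gamma_*,\tan\theta)\big).$$
Let $\theta_0=\arctan\sigma$, $\Phi_0=\Phi(\theta_0)$, and $\theta_-=\frac12\arctan(\gamma_*/2)$. Assume $\Delta\le\gamma_*/4$. Since $\sigma>\gamma$, we have $\theta_0>2\theta_-$. By (B3), $\Phi'(\theta_0)<0$. Hence, for $\theta_+$ slightly above $\theta_0$,
$$\Phi\le\Phi_0+\Delta\ \text{ on }[\theta_-,\theta_+],\qquad \Phi(\theta_-)\le\Phi_0+\Delta-c_1,\qquad \Phi(\theta_+)<\Phi_0. \tag{B4}$$
Here $c_1>0$ depends only on $\nu$. Also $\Phi_0\ge\gamma\sin\theta_-$.

**Upper bound.** For a unit vector $e\in\mathbb R^P$, let $I=\{\mu\ge2:|e_\mu|>\tau\}$. Let $e'$ collect the other coordinates with $\mu\ge2$, and put $b=|e'|$. For small $\tau$, w.h.p. all $e$ satisfy
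$$L(\Xi^\top e)/N\le\psi\Big(e_1\xi+\sum_{\mu\in I}e_\mu\xi_\mu+bz\Big)+\gamma b+C\eta, \tag{B5}$$
where the $\xi_\mu$ are independent copies of $\xi$.

To prove this, fix $I,e_1,e_I,b$ and maximize over $e'$ and the vertices $g$. Restrict $e'$ to a net of size $e^{O(N)}$, and replace the maximum by a soft maximum at inverse temperature $\beta_0$. This costs at most $\eta$ for a large $\beta_0$ independent of $\tau$.

Interpolate the entries multiplying $e'$ to a Gaussian matrix $G$. Approximate integration by parts [19] bounds the change in the mean by $C\beta_0^2e^{C\beta_0\tau}\tau$. Indeed, $\sum|e'_\mu|^3\le\tau$, the $g_i$ are bounded, and varying one original entry changes the Gibbs weights by a factor at most $e^{C\beta_0\tau}$.

Since $|e'|$ and $|g|$ are fixed, the Sudakov–Fernique inequality replaces $e'\cdot Gg$ by $b\,z\cdot g+\sqrt N\,z'\cdot e'$, with $z,z'$ independent standard Gaussian vectors. By (B1), this gives (B5) in mean. Talagrand's inequality makes the failure probability $e^{-cN}$. A union bound over the polynomially many sets $I$ and a finite grid of $(e_1,e_I,b)$ proves (B5).

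**Cost of other condensed patterns.** There is $\delta>0$, depending only on $\nu$, such that for $e_1=\cos\theta$ with $\theta\in[\theta_-,\theta_+]$ and $\max_{\mu\ge2}|e_\mu|\le\delta$,
$$\psi\Big(e_1\xi+\sum_Ie_\mu\xi_\mu+bz\Big)+\gamma b\le\Phi(\theta)-\frac\gamma4|e_I|^2. \tag{B6}$$
Since $\sin\theta-b\ge|e_I|^2/2$, it suffices to show that replacing the $\xi_\mu$ by Gaussians changes $\psi$ by at most $\gamma|e_I|^2/4$.

If $b<\frac12\sin\theta$, then $|e_I|$ is bounded below, and the central limit theorem in $W_2$ gives this for small $\delta$. Otherwise, rotate each coefficient pair $(e_\mu,b)$ in turn to $(0,\sqrt{e_\mu^2+b^2})$. By the gradient formula for $\psi$ and (5), applied to $\pm\xi$, each rotation changes $\psi$ by at most $C|e_\mu|^3/b^2$. The total is at most $C\delta|e_I|^2$.

**Lower bound.** Run the cavity iteration with $u_t(\omega)=u(\xi+\sigma z)$ for all $t\ge1$. Lemma 1, (B2) and (B3) show that $\|w_{t+1}-w_t\|$ is as small as desired when $t$, and then $M$, are large. The vector $w_{t+1}$ is close to a vertex. For $e^\circ=(\cos\theta_0,\ \sin\theta_0\,b_t/|b_t|)$, Lemma 1(c) gives
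$$\Xi^\top e^\circ\approx\xi^1\cos\theta_0+(z_t+\gamma w_t)\sin\theta_0.$$
Hence some vertex $g^\circ$ satisfies $e^\circ\cdot m(g^\circ)\ge\Phi_0-C\eta$.

**The well.** Let $\mathcal D$ consist of the points $\varrho e$ with $|e|=1$, $\varrho\ge\Phi_0/2$, $\arccos e_1\in[\theta_-,\theta_+]$, and $\max_{\mu\ge2}|e_\mu|\le\delta$. Put
$$\mathcal G(m)=L(\Xi^\top m)/N-|m|^2/2.$$
Take $\Delta$ small compared with $c_1$, $\gamma\delta^2$ and $\gamma\sin\theta_-$, and then take $\eta$ small. By (B4)–(B6), $\mathcal G\le\Phi_0^2/2-2c$ on $\partial\mathcal D$, for some $c>0$ independent of $\eta$. On the face $\varrho=\Phi_0/2$, this uses $\mathcal G\le\frac38\Phi_0^2+O(\Delta+\eta)$.

Every vertex satisfies $-E(g)/N\le\mathcal G(m(g))$, and $\mathcal G$ is Lipschitz on bounded sets. For small $\varepsilon$, states in $\mathcal D^\varepsilon\setminus\mathcal D$ therefore have $-E/N\le\Phi_0^2/2-c$.

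The function $m\mapsto m\cdot m(g^\circ)-|m|^2/2$ lies below $\mathcal G$. It is at least $\Phi_0^2/2-C\eta$ at $\Phi_0e^\circ\in\mathcal D$, and it increases along the segment from there to $m(g^\circ)$. That segment cannot meet $\partial\mathcal D$. Thus $m(g^\circ)\in\mathcal D$ and $-E(g^\circ)/N\ge\Phi_0^2/2-C\eta$. Together with (2), this proves (3) at zero temperature.

### 3. The case $k>2$

**Choice of the response.** Let $\sigma$ maximize $\sigma^2q^{k-1}$. Put $u=\mathbb E[\xi\mid y]/\sqrt q$ and $m_*=\sqrt q$, so that $\gamma_*=\sigma m_*^{k-1}$. We have $u'=\sigma^{-2}\operatorname{Var}(\xi\mid y)/\sqrt q$. Stationarity in $s=\sigma^{-2}$ then gives
$$\sigma^2\mathbb Eu'^2=sq'/q=1/(k-1). \tag{B7}$$

**Gaussian comparison.** Let $c_N=\frac{P-1}k\mathbb Em_2(g)^k$, which is the same for all vertices, and put
$$H(g)=\frac1k\sum_{\mu\ge2}m_\mu^k\mathbf 1_{|m_\mu|\le\tau}-c_N.$$
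Let $G$ be the Gaussian mixed $p$-spin Hamiltonian with covariance $N\zeta(\langle g,g'\rangle)$. Here $\zeta(s)=\alpha k^{-2}\operatorname{Cov}(z^k,z'^k)$, for standard Gaussians of correlation $s$. This is an even polynomial with nonnegative coefficients, and
$$\zeta'(1)=\gamma^2,\qquad \zeta''(1)=\gamma^2(k-1)^2/(2k-3).$$

For small $\tau$, any fixed nonempty set of vertices and any fixed function $\ell$ on it satisfy
$$\big|\max(H+\ell)-\mathbb E\max(G/N+\ell)\big|\le\eta \tag{B8}$$
with probability $1-e^{-cN}$. The same holds if boundedly many rows are omitted from $H$.

To prove this, pass to a soft maximum of $N(H+\ell)$ at a large inverse temperature $\beta_0$. Write $[\cdot]$ for its Gibbs average without row $\mu$. With $Y=\sqrt N\,m_\mu$, which is sub-Gaussian, that row contributes a term
$$0\le T\le\min(N^{1-k/2}Y^k,\ \tau^{k-2}Y^2).$$
If $\beta_0\tau^{k-2}$ is small, then $\mathbb E\big([T^3e^{\beta_0T}][e^{\beta_0T}]\big)=O(N^{3-3k/2})$. This bounds the Lindeberg error in replacing the row's contribution by a Gaussian process with the same mean and covariance. The sum over rows is $O(N^{2-k/2})=o(N)$.

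The vertices have bounded entries, so the total covariance is $N\zeta+o(N)$ uniformly. Gaussian interpolation then gives (B8) in mean. Finally, inserting a row raises the soft maximum by $d=\beta_0^{-1}\log[e^{\beta_0T}]$, and $\mathbb E\,d^2e^{\beta_0d}=O(N^{2-k})$ conditionally on the other rows. Bernstein's martingale inequality gives the stated probability.

**Upper bound.** Since $\zeta(1)-\zeta(s)\le\gamma^2(1-s)$, Sudakov–Fernique replaces $G(g)$ by $\gamma z\cdot g$. For a vertex $g$, let $I=\{\mu\ge2:|m_\mu|>\tau\}$. Its size is bounded by (2). Near-orthogonality of the patterns gives $m_1^2+|m_I|^2\le2$ w.h.p.

Apply (B8) with the rows in $I$ omitted and with $\ell=\sum_{\mu\in\{1\}\cup I}h_\mu m_\mu$. Use (B1), concentration in the conditioned rows, and a union bound over $I$ and a grid of bounded $h$. We obtain, for all vertices,
$$H+\sum h_\mu m_\mu\le\psi\Big(\gamma z+\sum h_\mu\xi_\mu\Big)+C\eta.$$

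Put $\Psi(h)=\psi(\gamma z+h\xi)$. Adding an independent centered variable $W$ raises this by at most $\mathbb E[WU]\le C_0\mathbb EW^2$, where $U$ is the new optimizer. The last inequality holds because Gaussian smoothing of the bounded $U$ is Lipschitz. Choosing $h_\mu=m_\mu/(2C_0)$ on $I$ gives
$$H\le\Psi(h)-hm_1-c_0|m_I|^2+C\eta\qquad(0\le h\le2^k), \tag{B9}$$
with $c_0>0$ independent of small $\Delta$.

**Lower bound.** We use state evolution for mixed $p$-spin models [20]. Let $z^0=\xi^1$, let $w_t=F_t(z^0,\dots,z^t)$ with $F_t$ Lipschitz, and set
$$z^{t+1}=\nabla G(w_t)-\sum_{j=1}^t\zeta''(\mathbb Ew_tw_{j-1})\,\mathbb E[\partial_jF_t]\,w_{j-1}.$$
The cited theorem states that the empirical law of the iterates converges in $W_2$, in probability. In the limit, which defines the expectations above, $(z^t)_{t\ge1}$ is centered Gaussian, independent of $z^0$, and satisfies $\mathbb Ez^{s+1}z^{t+1}=\zeta'(\mathbb Ew_sw_t)$.

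Take $w_0=\xi^1$ and $w_t=u(\xi^1+\sigma z^t/\gamma)$. By (B2) and (B7), the successive squared differences contract by the factor $(k-1)/(2k-3)<1$. Thus $q_t=\mathbb Ew_tw_{t-1}\to1$.

We compute the energy by radial integration, in the spirit of [21]. Put $d_0=\sigma\mathbb Eu'/\gamma$. Using $sw_t$ in the last step gives
$$\langle w_t,\nabla G(sw_t)\rangle\to d_0\big[\zeta'(sq_t)+sq_t\zeta''(sq_t)\big].$$
The normalized gradient and the Hessian of $G$ are bounded on balls w.h.p., so we may integrate over $s\in[0,1]$. This gives $G(w_t)/N\to d_0\zeta'(q_t)$, which tends to $\gamma\mathbb E[zu]$ as $t\to\infty$.

Round $w_t$ to a vertex and apply (B8), conditionally on $\xi^1$. W.h.p. some vertex $g^\circ$ has $|m_1-m_*|\le C\eta$ and $H\ge\gamma\mathbb E[zu]-C\eta$. At $h_0=\gamma/\sigma$ we have $\Psi(h_0)=\gamma\mathbb E[zu]+h_0m_*$. So (B9) forces $|m_I(g^\circ)|^2\le C\eta$.

**The well.** Put $e_*=m_*^k/k+\gamma\mathbb E[zu]$, and
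$$e(m)=m^k/k+\min_{0\le h\le2^k}\{\Psi(h)-hm\}.$$
Since $h_0<m_*^{k-1}$, taking $h=h_0$ shows that $e(m)<e_*$ for $m$ slightly below $m_*$.

For $m_*\le m\le2$, take $h(m)=(\gamma/\gamma_*)m^{k-1}$. By (4), $\Psi'(h(m))\le m$. Hence $m^k/k+\Psi(h(m))-h(m)m$ has derivative at most $C\Delta$, and it equals $e_*$ at $m_*$. Thus $e(m)\le e_*+C\Delta$ on this interval.

Fix $\delta$ with $(2\delta)^{k-2}\le c_0/2$, and take $\Delta$ small compared with $c_0\delta^2$. For $m_-$ slightly below $m_*$, let
$$\mathcal D=\{m_1\ge m_-,\ \max_{\mu\ge2}|m_\mu|\le\delta\}.$$
We have
$$-E/N-c_N=m_1^k/k+H+\sum_Im_\mu^k/k.$$
On $\mathcal D^\varepsilon$, (B9) bounds this by $e(m_1)-\frac{c_0}2|m_I|^2+C\eta$. In $\mathcal D^\varepsilon\setminus\mathcal D$, either $m_1\in[m_--\varepsilon,m_-)$ or $|m_I|>\delta$. For small $\varepsilon$, $\eta$ and $\tau$, the bound there is below $e_*-c$.

The vertex $g^\circ$ has $m(g^\circ)\in\mathcal D$ and attains $e_*-C\eta$. Moreover, (B9) bounds $-E/N-c_N$ by a constant on all vertices. This proves (3) at zero temperature.

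For every even $k$ the polytope has $e^{O(N)}$ vertices, so positive temperature changes each restricted free energy by $O(1/\beta)$. The well persists for large $\beta$, and Theorem 2 follows. ∎
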